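\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newcommand{\cl}[2]{\langle #1,#2\rangle}
\newcommand{\pre}{\mathit{pre}}
\newcommand{\occ}{\mathit{occ}}

\begin{document}

\title{\Large\bf Tabulated Resolution in Randomized Polylogarithmic Time\\
per Step for Subgoals with Few Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Loop checking and tabling both require recognizing that a subgoal is a
variant of an earlier one, and tabling also requires copying and
instantiating stored answers. Existing implementations do this by
traversing terms. Hash-consing avoids the traversal for ground terms,
but one unbound variable can bring it back. A derivation may then take
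time exponential in its length, even if each of its subgoals has a bounded
number of variables.

In this paper, we present a persistent representation of non-ground terms
on which substitution, unification with occur check, and variant checking
need no traversal. It gives two results. (1) For every fixed program,
$n$ steps of the linear tabulated resolution of Shen, Yuan, You and Zhou,
started from an atomic goal $G_0$, can be executed with error probability
at most $\delta$ in time $(n+|G_0|)(v\log(ns/\delta))^{O(1)}$. Here $s$
bounds the size of a subgoal and $v$ its number of distinct variables.
This answers their question about fast ancestor checking for subgoals
with few variables. The same bound holds for SLG-resolution on positive
programs. (2) Under the randomized strong exponential time hypothesis, the
dependence on $v$ cannot be lowered to $v^{1-\epsilon}$, even if any
polynomial in $n$, $|G_0|$ and $\log s$ is allowed.
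\end{abstract}

\section{Introduction}

Tabling saves resolution steps, but it makes the remaining steps more
expensive. Prolog passes an argument by passing a pointer. A tabulated
resolution \cite{CW96,SYYZ,TS86,ZSS08} must decide whether a subgoal has
occurred before and whether an answer is new, both up to variable renaming,
and it must make a fresh instance of a stored answer each time the answer
is used. The {\em TP-resolution} of Shen, Yuan, You and Zhou \cite{SYYZ}
must also decide whether a subgoal is a variant of one of its ancestors.
Those authors list fast ancestor checking as the first of their two
open problems. Work on the cost of such operations falls into two groups:
making fewer comparisons, and making a comparison cheaper.

The first group includes loop checks \cite{BAK91} that look only at selected
ancestors \cite{Sk97,VG87}, and tries, which compare a subgoal with all
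earlier ones in a single pass \cite{RRSSW99}. That pass still reads
the whole subgoal. Thus a tabled predicate that walks down a list takes
quadratic time where Prolog takes linear time.

The second group relies on sharing. Zhou and Have \cite{ZH12} remove the
extra factor for ground terms by an enhanced form of hash-consing, and note
that their scheme recomputes hash codes inside non-ground arguments.
Strings can be split, concatenated and compared in polylogarithmic time
\cite{MSU97}, but that structure has no operation of substitution. Terms given by
singleton tree grammars can be unified in time polynomial in the size
of the grammar \cite{GGS11}. There a variable is bound by changing the grammar
in place, so an independent instance of a term requires a copy.

The common obstacle is the logical variable. One binding changes a term at
every occurrence of the variable, and hence changes every subterm above
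those occurrences. The old term must survive, because it may be an ancestor,
a tabled answer, or part of a goal to which we will backtrack.
To our knowledge, no existing implementation of tabling has a worst-case
cost per step that is sublinear in term size, even for subgoals with a
bounded number of variables.

The objective of this paper is to show that the cost of a step is governed by the
{\em number of distinct variables} $v$ in a subgoal, and depends on its
size $s$ only polylogarithmically. For a fixed program, we execute $n$ steps of
TP-resolution, cuts included, in time $(v\log(ns/\delta))^{O(1)}$ per step
after reading the top goal, with error probability at most $\delta$
(Theorem~\ref{main}). The bound covers all the work: ancestor checking, table access,
renaming, and unification with occur check. Variables may occur any number
of times, and no modes are assumed. When $v$ is unrestricted, a cost
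of nearly $s$ is unavoidable under the randomized strong exponential time
hypothesis (Theorem~\ref{lower}).

\begin{remark}
{\em
We change only the representation of terms and of the control information.
The search tree, the order of answers and the effect of cuts remain those
of \cite{SYYZ}.
}
\end{remark}

The main idea is as follows. A term is stored as a variable followed by a
string of substitutions that have not been carried out. We arrange that the
substitutions in every string appear in the order of their creation. Hence
strings stay short, however often we instantiate terms and extract subterms.
Each substitution is summarized by a matrix, and a product of these matrices
gives a fingerprint of the term. Finally, two kinds of shortcuts reach
any position of a term in polylogarithmically many moves. Unification can
then find each disagreement by binary search.

Several ingredients are borrowed. Delayed substitutions go back to structure
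sharing \cite{BM72} and explicit substitutions \cite{ACCL91}. Summarizing
the positions of each variable separately is also done in \cite{MELFP21}.
The random matrices are those of Arvind, Mukhopadhyay and Raja \cite{AMR16}.
Heavy paths were used for access to a static compressed text in \cite{BLRSSW15},
and Robinson's algorithm \cite{Ro65} was run on compressed terms in \cite{GGS11}.
Our contribution is to obtain polylogarithmic access and comparison for a
growing collection of terms under unrestricted substitution, and to
determine the consequences for tabling.

Section 2 gives an example. Section 3 defines the representation and its
algorithms. Section 4 proves their correctness and cost, applies them to
tabulated resolution, and proves the lower bound. Section 5 lists what remains open.

We use the terminology of \cite{Ld87}. Substitutions act on the right, so
$t\sigma\tau=(t\sigma)\tau$. Atoms and tuples are treated as terms. The
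{\em size} $|t|$ is the number of nodes of $t$ written out as a tree, and
$\|t\|$ is the number of its non-variable nodes. Logarithms are binary.
Time is measured on a random access machine with logarithmic cost.

\section{An Illustrative Example}

Consider the following program, in which $p$ and $dbl$ are tabled.
\begin{tabbing}
\hspace{.2in} $P_1$: \= $p(N,T)\leftarrow dbl(N,X,Y),p(N,Y).$ \`$C_{p_1}$\\
\> $dbl(0,X,g(X)).$ \`$C_{d_1}$\\
\> $dbl(succ(N),X,W)\leftarrow dbl(N,X,Y),dbl(N,Y',W),eq(Y,Y').$ \`$C_{d_2}$\\
\> $eq(X,X).$ \`$C_{e_1}$
\end{tabbing}
Let the top goal be $\leftarrow p(succ^\nu(0),a)$. The second recursive
call in $C_{d_2}$ is a variant of the first and is answered from the table.
So after $O(\nu)$ steps we reach the subgoal $p(succ^\nu(0),g^{2^\nu}(X))$.
Two steps later we reach $p(succ^\nu(0),g^{2^\nu}(X'))$, and the ancestor
check must report a loop. The term $g^{2^\nu}(X)$ has no ground subterm and no
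repeated subterm. Tries, hash-consing and directed acyclic graphs all need
$2^\nu$ cells to hold it.

Now define substitutions $\gamma_0,\gamma_1,\ldots$ by
\[
\gamma_j=\{Z/g(Z\gamma_0\gamma_1\cdots\gamma_{j-1})\},
\]
and keep the right-hand sides unevaluated. Then $Z\gamma_j=g^{2^j}(Z)$.
The argument of a term $Z\gamma_j\rho$ is $Z\gamma_0\cdots\gamma_{j-1}\rho$.
The successive subterms of $Z\gamma_2$ are therefore
\[
Z\gamma_2,\quad Z\gamma_0\gamma_1,\quad Z\gamma_1,\quad Z\gamma_0,\quad Z.
\]
The string behaves like a binary counter. Its indices always increase from left to right, so
none of the subterms of $Z\gamma_\nu$ needs more than $\nu+1$ substitutions.

For general terms two problems remain. First, we need a fingerprint that
can be updated under substitution. The Karp--Rabin fingerprint \cite{KR87} of
the written term is unsuitable, since a binding shifts each symbol by an amount
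that depends on the number of occurrences before it. We give each node a
weight determined by its path from the root. These weights must not commute,
for otherwise $f(f(a,b),f(c,d))$ and $f(f(a,c),f(b,d))$ would collide.
Second, unification may bind a variable to a subterm at depth $2^{\nu-1}$,
and we must get there without counting down one step at a time.

\section{Ordered Closures}

We encode $f(t_1,\ldots,t_r)$ as $(\cdots(f\circ t_1)\cdots)\circ t_r$,
where $\circ$ is a binary symbol and each function symbol, with its arity, becomes a constant.
This at most doubles the size. It preserves variants and most general unifiers, because
variables occur only at the root or as right children, and the subterms
at such places are again encoded terms.

A {\em position} is a word over $\{0,1\}$, and $t|_p$ is the subterm of $t$
at position $p$. The nodes of $t$ are numbered $0,\ldots,|t|-1$ in preorder.
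All terms in this section have their variables among $Z_1,\ldots,Z_k$,
and $\occ_j(t)$ is the number of occurrences of $Z_j$ in $t$.
We fix a bound $S\geq2$ on the size of the terms that are passed to or
returned by the operations.

\subsection{Blocks and Closures}

\begin{definition}
\label{closure}
{\em
{\em Blocks} are created one after another and are never modified. A
{\em string} is a sequence of blocks, each strictly older than the next.
A {\em closure} is a pair $\cl{i}{w}$, where $1\leq i\leq k$ and $w$ is a string.
A block $\gamma$ consists of $k$ {\em entries} $\gamma[1],\ldots,\gamma[k]$.
An entry is a variable, a constant, or a {\em pair} $c_0\circ c_1$ of
closures all of whose blocks are older than $\gamma$.

The block $\gamma$ denotes the substitution
$\{Z_1/\gamma[1],\ldots,Z_k/\gamma[k]\}$, a string denotes the composition
of its blocks, and $\cl{i}{w}$ denotes the term $Z_iw$.
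}
\end{definition}

We use the same letter for an object and for what it denotes. The empty
string is $\varepsilon$.

\begin{definition}
\label{ops}
{\em
There are three basic operations.
\begin{enumerate}
\item
$make(e)$, for an entry $e$. Create a block $\gamma$ with $\gamma[1]=e$ and
$\gamma[j]=Z_j$ for $j>1$. Return $\cl{1}{\gamma}$.

\item
$top(\cl{i}{w})$. Find the longest prefix $u$ of $w$ such that $Z_iu$ is a
variable, say $Z_j$. If $u=w$, return $Z_j$. Otherwise write $w=u\gamma\rho$.
If $\gamma[j]$ is a constant, return it. If
$\gamma[j]=\cl{i_0}{w_0}\circ\cl{i_1}{w_1}$, return
$\cl{i_0}{w_0\rho}\circ\cl{i_1}{w_1\rho}$.

\item
$apply(\cl{i}{w};c_1,\ldots,c_k)$. Create a block $\gamma$ with
$\gamma[j]=top(c_j)$ for all $j$. Return $\cl{i}{w\gamma}$.
\end{enumerate}
}
\end{definition}

Thus $make$ builds a term, $top$ exposes its root and arguments, and $apply$
applies the substitution $\{Z_1/c_1,\ldots,Z_k/c_k\}$. All the sequences
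formed are strings. In point 2, the blocks of $w_0$ and $w_1$ are older than
$\gamma$ and those of $\rho$ are younger. In point 3, $\gamma$ is the
youngest block. Consequently {\em no string is longer than the number of
blocks created}. Note also that every entry denotes a term of size at most $S$.

\subsection{Summaries}

Let $F$ be a finite field and $d=\lfloor\log 2S\rfloor$. Choose independent
uniform elements of $F$: $\xi_0,\ldots,\xi_d$, then $y_{1,a},\ldots,y_{d,a}$ for
$a\in\{0,1\}$, and $r_f$ for each non-variable symbol $f$, including $\circ$.
Following \cite{AMR16}, let $M_a$ be the matrix with rows and columns
$0,\ldots,d$ that has $\xi_0,\ldots,\xi_d$ on the diagonal,
$y_{1,a},\ldots,y_{d,a}$ just above it, and zeros elsewhere.
For a position $p=a_1\cdots a_l$ put $M_p=M_{a_1}\cdots M_{a_l}$.

Let $\mathbb{N}_S=\{0,\ldots,S,\infty\}$ be the quotient of the semiring
$\mathbb{N}$ that identifies all numbers above $S$. We compute in the semiring
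$K=\mathbb{N}_S\times F^{(d+1)\times(d+1)}$. The first component of an
element of $K$ is its {\em count}. Put $\omega_p=(1,M_p)$ for a position $p$,
and $\omega_f=(1,r_fI)$ for a symbol $f$.

\begin{definition}
\label{summary}
{\em
The {\em summary} of a set $Q$ of positions of $t$ is the row vector
$(h_0,\ldots,h_k)$ over $K$ given by
\[
h_0=\sum_f\ \sum_{p\in Q\text{ labeled }f}\omega_p\omega_f,
\qquad
h_j=\sum_{p\in Q\text{ labeled }Z_j}\omega_p\quad(1\leq j\leq k).
\]
We write $h(t)$ for the summary of all positions of $t$, and $\pre(t,p)$ for the
summary of those strictly before $p$ in preorder. For a substitution $\sigma$,
the matrix $H(\sigma)$ has the rows
$(1,0,\ldots,0),h(Z_1\sigma),\ldots,h(Z_k\sigma)$.
}
\end{definition}

The counts in $h(t)$ give $\|t\|$, $\occ_j(t)$ and $|t|$, and the counts in
$\pre(t,p)$ add up to the preorder number of $p$. Counts do not depend on the
random choices, and are exact whenever the true value is at most $S$.
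We truncate them because a string may act with enormous growth on a
variable that the term at hand does not contain.

For a position $p$ of $t$ and a position $q$ of $t|_p$ we have
\begin{gather}
h(t\sigma)=h(t)H(\sigma),\qquad H(\sigma\tau)=H(\sigma)H(\tau),\label{e1}\\
\pre(t\sigma,p)=\pre(t,p)H(\sigma),\label{e2}\\
\pre(t,pq)=\pre(t,p)+\omega_p\,\pre(t|_p,q).\label{e3}
\end{gather}
Indeed, $\omega_{pq}=\omega_p\omega_q$, so an occurrence of $Z_j$ at position $p'$
contributes $\omega_{p'}h(Z_j\sigma)$ to $h(t\sigma)$. The nodes that replace
it precede $p$ exactly when $p'$ does. This gives (\ref{e1}) and (\ref{e2}).
Equation (\ref{e3}) divides the nodes before $pq$ into those before $p$ and
those in $t|_p$. Finally, for $t=t_0\circ t_1$,
\begin{equation}
\label{e4}
\begin{gathered}
\pre(t,0)=(\omega_\circ,0,\ldots,0),\qquad
\pre(t,1)=\pre(t,0)+\omega_0h(t_0),\\
h(t)=\pre(t,1)+\omega_1h(t_1).
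\end{gathered}
\end{equation}

A string is stored in a persistent AVL tree \cite{My84} whose leaves are its
blocks. Splitting and concatenation create logarithmically many tree nodes
and leave the old strings intact. A tree node that spans a string $w$ holds
\begin{enumerate}
\item[(a)] the matrix $H(w)$, and
\item[(b)] for all $i,j$ with $\occ_j(Z_iw)=1$, the vector
$E_{ij}(w)=\pre(Z_iw,p)$, where $p$ is the position of that occurrence.
Observe that $\omega_p=H(w)_{ij}$.
\end{enumerate}
These data are computed from the children. Let $w=w'w''$. Item (a) follows from
(\ref{e1}). If $\occ_j(Z_iw)=1$, there is exactly one $l$ with
$\occ_l(Z_iw')=\occ_j(Z_lw'')=1$, and (\ref{e2}) and (\ref{e3}) give
\[
E_{ij}(w)=E_{il}(w')H(w'')+H(w')_{il}E_{lj}(w'').
\]
For a single block the data are computed when it is created, by
(\ref{e3}) and (\ref{e4}), from the data of the closures in its entries.

\subsection{Pointers and Search}

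\begin{definition}
\label{pointer}
{\em
A {\em pointer} to position $p$ of $t$ is a triple $(\omega_p,\pre(t,p),c)$,
where the closure $c$ denotes $t|_p$.
}
\end{definition}

Pointers can be combined in two ways. Suppose all blocks of a string $\rho$ are younger
than those of $c$. By appending $\rho$ to $c$ and using (\ref{e2}) we
{\em instantiate} the pointer, obtaining a pointer to position $p$ of $t\rho$.
By (\ref{e3}) we {\em compose} it with a pointer to position $q$ of $t|_p$,
obtaining a pointer to position $pq$ of $t$. If $|t|\leq S$, a pointer tells us the
interval of preorder numbers occupied by $t|_p$.

Item (b) above supplies our first kind of shortcut: a pointer to any
variable that occurs only once in $Z_iw$. The second kind leads into an entry.
Since $\|t\gamma\|=\|t\|+\sum_j\occ_j(t)\|\gamma[j]\|$, we have
\begin{equation}
\label{e5}
\|Z_iw\|=\sum_{w=u\gamma\rho}\ \sum_{j=1}^k\occ_j(Z_iu)\,\|\gamma[j]\|.
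\end{equation}

\begin{definition}
\label{heavy}
{\em
Let $e=\cl{i_0}{w_0}\circ\cl{i_1}{w_1}$ be an entry. A {\em part} of $e$ is a
triple $(a,\gamma,j)$ such that $w_a=u\gamma\rho$ and $Z_j$ occurs in
$Z_{i_a}u$. The part is {\em heavy} if $\|\gamma[j]\|>\|e\|/2$.
}
\end{definition}

By (\ref{e5}), $e$ has at most one heavy part. For that part
$\|\gamma[j]\|<\|e\|$, and $Z_j$ occurs only once in $Z_{i_a}u$, say at $p$.
The subterm of $e$ at $ap$ is denoted by $\cl{j}{\gamma\rho}$.
Put $e_0=e$, $e_1=\gamma[j]$ and $\rho_1=\rho$. Repeating the construction
with $e_1$, and so on for as long as there is a heavy part, gives entries $e_l$, strings
$\rho_l$, and a descending chain of {\em heavy positions} of $e$.
The $0$-th heavy position is the root, and the subterm at the $l$-th is
\[
e_l\rho_l\rho_{l-1}\cdots\rho_1.
\]
Each $e_l$ belongs to an older block than $e_{l-1}$, so the chain is no longer
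than the number of blocks.

When a block is created, we store with each of its entries pointers to the
heavy positions numbered $1,2,4,8,\ldots$, as far as they exist.
To find the first, search each $w_a$ by bisection for the shortest prefix $u\gamma$ with
$\|Z_{i_a}u\gamma\|>\|e\|/2$. By (\ref{e5}) only this $\gamma$ can give a
heavy part, and we test its $k$ entries. The pointer comes from item (b) and
(\ref{e2})--(\ref{e4}). The pointer numbered $2l$ is the composition of the
pointer numbered $l$ of $e$ with the pointer numbered $l$ of $e_l$,
the latter instantiated by $\rho_l\cdots\rho_1$.

\begin{definition}[Algorithm L]
\label{locate}
{\em
Let $c=\cl{i}{w}$ denote $t$, and let $0\leq r<|t|\leq S$. The {\em target} is
node number $r$ of $t$, and the {\em target path} leads to it from the root.
The operation $locate(c,r)$ moves a pointer down the target path, starting at
the root. It halts and returns the pointer as soon as the pointer is at the target.
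The moves are made by the call $walk(i,w,\varepsilon)$.

A call $walk(i,w,\rho)$ starts with the current subterm equal to $Z_iw\rho$
and proceeds as follows.
\begin{enumerate}
\item
(Skipping) Call a prefix $u$ of $w$ {\em good} if some variable $Z_j$ occurs
exactly once in $Z_iu$ and this occurrence lies on the target path. The empty
prefix is good. If $w$ is good, move to that occurrence and return $j$.
Otherwise find by bisection a factorization $w=u\gamma w'$ in which $u$ is
good and $u\gamma$ is not. Move to the occurrence of $Z_j$ given by $u$, and
put $e=\gamma[j]$. The current subterm is now $ew'\rho$.

\item
(Crossing)
\begin{itemize}
\item Case 1: $e$ is a variable. Let $j'$ be its index.
\item Case 2: $e$ is a pair. Move to the last heavy position of $e$ on the target
path, say the $l$-th. Then move to its child on the target path. Let
$\cl{i'}{w''}$ be the corresponding closure in the pair $e_l$, and set
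$j'=walk(i',\,w''\rho_l\cdots\rho_1,\,w'\rho)$.
\end{itemize}

\item
Set $i=j'$ and $w=w'$, and go to 1.
\end{enumerate}
}
\end{definition}

Neither $e$ nor $e_l$ can be a constant when it is examined, since the pointer would
then be at a leaf and the algorithm would have halted. Each test of whether a position
is on the target path instantiates a stored pointer and composes it with the
current one. The heavy positions on the target path form an initial
segment of the chain, so the last one is found by trying the stored
jumps in order of decreasing length.

\subsection{Unification and Variant Checking}

Let $t\neq t'$. The preorder word of a term is never a proper prefix of that
of another term. So there is a least $r<\min(|t|,|t'|)$ such that the nodes numbered $r$
have different labels. The subterms at these nodes form the
{\em first disagreement pair}. The first $r'$ nodes of $t$ and of $t'$ form
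the same set of labeled positions if and only if $r'\leq r$.

\begin{definition}[Algorithm U]
\label{unify}
{\em
The operation $\mathit{unify}(t,t')$ maintains closures for $t\theta$, $t'\theta$ and
$Z_1\theta,\ldots,Z_k\theta$. Initially $\theta$ is the identity.
\begin{enumerate}
\item
If $h(t\theta)=h(t'\theta)$, return $\theta$.
\item
Find the first disagreement pair by bisection on preorder numbers. Each probe
calls $locate$ on both terms and compares the two $\pre$ vectors.
\item
If one member of the pair is a variable $Z_j$ that does not occur in the other
member $u$, replace $\theta$ by $\theta\{Z_j/u\}$ using $apply$, and go to 1.
Otherwise fail.
\end{enumerate}
}
\end{definition}

\begin{definition}
\label{key}
{\em
The operation $key(t)$ first finds the leftmost occurrence of each variable $Z_j$ of $t$.
This is the last node whose $\pre$ vector has count $0$ in coordinate $j$,
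and it is found by bisection with $locate$. The operation then uses $apply$ to rename the
variables to $Z_1,Z_2,\ldots$ in order of leftmost occurrence, obtaining a term $t^*$.
It returns the {\em key} $h(t^*)$ and the ordered list of the variables of $t$.
}
\end{definition}

Two terms $t_1$ and $t_2$ are variants if and only if $t_1^*=t_2^*$.

\section{Characteristics of the Method}

We first analyze the operations of Section 3. We then use them to
implement tabulated resolution, and finally show that the dependence on
the number of variables is needed.

\subsection{Correctness and Cost of the Operations}

\begin{theorem}[Term Operations]
\label{terms}
Let $m,k\geq1$, $s\geq2$ and $0<\delta<1/2$ be given, and put $S=s^{k+1}$.
Consider a deterministic algorithm that performs at most $m$ of the operations
$make$, $top$, $apply$, $locate$, $\mathit{unify}$ and $key$, and whose choice of
operations depends on the random matrices only through which keys are equal.
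Suppose that, when all results are correct, its terms have size at most $S$ and
the arguments of $\mathit{unify}$ have size at most $s$.
Then, for a suitable field $F$, with probability at least $1-\delta$ all results are
correct, two keys are equal exactly when their terms are variants, and each operation takes time
$(k\log(ms/\delta))^{O(1)}$.
\end{theorem}

The proof uses three lemmas. The first is the central one.

\begin{lemma}
\label{search}
Algorithm L reaches the target after $O(\log^2S)$ executions of point 1.
\end{lemma}

\noindent{\bf Proof.}
A {\em round} is an execution of point 1 that does not return, together with the
execution of point 2 that follows it. We call $e$ the entry of the round. The rounds
form a forest: the children of a round are the rounds executed
directly by its recursive call. We bound the depth of this forest and the
number of its leaves.

{\em Depth.} Let a round with entry $e$ have a child round with entry
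$\beta[j]$. We claim that $\|\beta[j]\|\leq\|e\|/2$.
In the notation of Case 2, the block $\beta$ lies in $w''\rho_l\cdots\rho_1$.
Let $x$ be the prefix of this string that precedes $\beta$. The child round
begins its crossing at an occurrence of $Z_j$ in $Z_{i'}x$, and this occurrence
is on the target path. There are two cases.
\begin{enumerate}
\item
$\beta$ lies in $w''$. Then $\beta$ and $j$ determine a part of $e_l$.
If this part were heavy, the occurrence would be the $(l+1)$-st heavy position of
$e$, contrary to the choice of $l$. Hence
$\|\beta[j]\|\leq\|e_l\|/2\leq\|e\|/2$.

\item
$\beta$ lies in $\rho_b$ for some $1\leq b\leq l$, say $\rho_b=x'\beta x''$.
The term $Z_{i'}w''\rho_l\cdots\rho_{b+1}$ is a subterm of $e_b$, so $Z_j$ occurs in
$e_bx'$. Take the closure of $e_{b-1}$ that contains its heavy part, and cut
its string just before $\beta$. The resulting term contains $e_bx'$, and hence contains
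$Z_j$. So $\beta$ and $j$ determine a part of $e_{b-1}$. This is not the
heavy part, since $\beta$ comes after the block of $e_b$. Hence
$\|\beta[j]\|\leq\|e_{b-1}\|/2\leq\|e\|/2$.
\end{enumerate}
The entry of a round that has children is a pair, so $1\leq\|e\|\leq S$.
Every branch of the forest therefore has at most $\log S+2$ rounds.

Since point 3 shortens $w$, the algorithm terminates. By induction on the
execution, a call $walk(i,w,\rho)$ that returns $j$ has moved the pointer to
an occurrence of $Z_j$ in $Z_iw$. For the outermost call this would be a leaf of
$t$ on the target path, which is the target. So the target is reached.

{\em Leaves.} Consider a round that is completed before the algorithm halts.
It starts at the subterm $Z_iu\gamma w'\rho$ and ends at an occurrence of
$Z_{j'}$ in $Z_iu\gamma$ that lies on the target path. As $u\gamma$ is not
good, $Z_{j'}$ occurs at least twice in $Z_iu\gamma$. The starting subterm
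thus contains two disjoint copies of the final subterm $Z_{j'}w'\rho$.
Hence every completed round at least halves the size of the current subterm.
That size starts at no more than $S$ and never increases. The leaf rounds are
disjoint in time, and all except possibly the last are completed. So
there are at most $\log S+1$ of them.

There are thus at most $(\log S+1)(\log S+2)$ rounds. Each call of $walk$
executes point 1 at most once outside its own rounds, and each call but the first
is made by a round. $\Box$

\medskip
The next lemma is the isolation argument of \cite{AMR16}. We include the proof
in the form we need.

\begin{lemma}
\label{finger}
Let $Q$ and $Q'$ be sets of positions in terms of size at most $S$. If they differ
as sets of labeled positions, their summaries are equal with probability at
most $S/|F|$.
\end{lemma}

\noindent{\bf Proof.}
Choose a label whose positions in $Q$ and in $Q'$ differ. Let $W$ be the symmetric
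difference of these two sets of positions, so that $1\leq|W|\leq2S$. Regard
the random elements as indeterminates, and let $D=\sum_{p\in W}\pm M_p$, with the sign
$+$ for positions from $Q$. If the label is $Z_j$, then $D$ is the difference of the
matrices in coordinate $j$ of the summaries. If it is a symbol $f$, then $D$ is the
coefficient of $r_f$ in the difference in coordinate $0$. We show that $D\neq0$.

Start with the words of $W$ of some length $l$ that occurs in $W$. While more
than one remains, choose an index at which they disagree and keep those with
the less frequent letter there. After choosing $b\leq d$ indices, a
single word $p^*$ remains. For any word $p=a_1\cdots a_{l'}$, the $(0,b)$ entry of $M_p$ is
\[
\sum_{1\leq i_1<\cdots<i_b\leq l'}
\xi_0^{\,i_1-1}\,y_{1,a_{i_1}}\,\xi_1^{\,i_2-i_1-1}\cdots
y_{b,a_{i_b}}\,\xi_b^{\,l'-i_b},
\]
which is read as $\xi_0^{\,l'}$ if $b=0$. Each monomial determines the length $l'$,
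the indices, and the letters at those indices. So the monomial given by $p^*$ and the
chosen indices comes from no other word of $W$, and its coefficient in $D$ is $\pm1$.

The summaries can therefore be equal only if a nonzero polynomial of degree at most $S$
vanishes at a uniform random point. By the Schwartz--Zippel lemma \cite{Sc80}
this has probability at most $S/|F|$. $\Box$

\begin{lemma}
\label{growth}
Let $|t|,|t'|\leq s$, and suppose that no comparison of summaries errs. Then
Algorithm U makes at most $k$ bindings, and all its terms have size at most
$s^{k+1}$, whether or not $t$ and $t'$ are unifiable.
\end{lemma}

\noindent{\bf Proof.}
Each binding removes a variable from $t\theta$ and $t'\theta$. For the sizes,
we claim that every non-variable subterm of $t\theta$ or $t'\theta$ equals
$x\theta$ for some non-variable subterm $x$ of $t$ or $t'$. This is true initially.
After a binding $\{Z_j/u\}$, every non-variable subterm has the form
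$y\{Z_j/u\}$ for a non-variable subterm $y$ present before the binding.
For subterms inside a copy of $u$ this holds because $u$ was present and does not contain $Z_j$.
The claim follows by induction.

Let $Z$ be a variable of $t$ or $t'$ with $Z\theta$ not a variable. By the
claim, $Z\theta=x\theta$ where $x$ is not a variable and $|x|\leq s$. Each variable
$Z'$ of $x$ has $|Z'\theta|<|Z\theta|$. List the variables in nondecreasing order of
$|Z\theta|$. By induction, the $i$-th has $|Z\theta|\leq s^i$.
Hence $|t\theta|,|t'\theta|\leq s^{k+1}$. $\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{terms}.}
Consider the ideal run, in which each comparison of summaries is replaced by a
comparison of the underlying sets of labeled positions. The three basic
operations and $locate$ branch only on counts. So the ideal run does not depend
on the random choices. In it, Algorithm U is Robinson's algorithm and is correct,
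and Lemma~\ref{growth} keeps all terms within size $S$.

The ideal run makes $O(mk\log S)$ comparisons inside $\mathit{unify}$ and has at most $m^2$
pairs of keys. Let $R$ be the resulting bound on the total. Take for $F$ the smallest field of
characteristic $2$ with $|F|\geq RS/\delta$. By Lemma~\ref{finger}, with probability
at least $1-\delta$ none of these pairs collides. The actual run then coincides
with the ideal one.

Call a computation {\em fast} if it takes time $(k\log(ms/\delta))^{O(1)}$.
Both $d$ and $\log|F|$ are $O(k\log(ms/\delta))$, so arithmetic on summaries and on
the matrices $H$ is fast. Each operation creates $O(k^2)$ blocks. Hence strings
and chains of heavy positions have length $O(mk^2)$. It follows that splitting and
concatenating strings is fast, as are bisection over the prefixes of a string and
the instantiation and composition of pointers. In particular $top$ is fast, since it
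searches for the longest prefix $u$ with $\|Z_iu\|=0$. Creating a block requires
$O(k)$ bisections and $O(k\log(2mk))$ pointers, so $make$ and $apply$ are fast.
Points 1 and 2 of Algorithm L are fast apart from the recursive call, so
$locate$ is fast by Lemma~\ref{search}. Finally, $\mathit{unify}$ and $key$ each call
$locate$ $O(k\log S)$ times and the basic operations $O(k^2)$ times. $\Box$

\subsection{The Cost of Tabulated Resolution}

We recall the relevant features of TP-resolution \cite[Sections 3 and 4.2]{SYYZ}.
A predicate is tabled if it lies on a cycle of the dependency graph. The
{\em TP-tree} is built depth-first from the top goal, which is followed by a subgoal
$return(\vec Y)$ holding its variables. Variant tabled subgoals share one table
of answer tuples. As usual, answers are compared up to renaming and are renamed
apart before use.

Let the selected subgoal $A$ be tabled, with the list $\vec X$ of variables.
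It is resolved either with a tuple $\vec I$ from its table, giving the substitution
$\vec X/\vec I$, or with a clause, giving an mgu $\theta$. In the latter case it is
replaced by the instantiated body, followed by a subgoal $memo\_look$ that holds
$\vec X\theta$. When selected, that subgoal adds its tuple to the table if it is
new, fetches the next unused tuple $\vec I$, and applies $\vec X/\vec I$ to
the subgoals after it. Non-tabled subgoals are resolved with clauses as in Prolog.
In all cases a substitution is applied only as far as the next $memo\_look$.

Each tabled subgoal has a list of ancestors. Before using clauses, it looks in this
list for its closest variant. If there is one, a procedure $nodetype\_update$
changes flags at all the ancestors along the loop. These flags control which
clauses remain available and where the clauses are tried again for further answers.
The remaining work, including that for cuts, consists of updating individual flags
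and pointers and of backtracking.

\begin{theorem}[Cost of TP-Resolution]
\label{main}
Fix a positive logic program $P$, possibly with cuts. Let an atomic top goal $G_0$ and
numbers $n,v\geq1$, $s\geq2$ and $0<\delta<1/2$ be given. Suppose that every subgoal
in the first $n$ nodes of the TP-tree, including $memo\_look$ and $return$,
has size at most $s$ and at most $v$ distinct variables. Then, with probability at
least $1-\delta$, TP-resolution can be executed up to its $n$-th node, or to its
end if that comes first, in time
\[
(n+|G_0|)\,\bigl(v\log(ns/\delta)\bigr)^{O(1)}.
\]
Each ancestor check takes time $(v\log(ns/\delta))^{O(1)}$. Answers are delivered as
closures, any symbol of which can be read within the same bound. The exponents are
absolute, and the constant factors depend only on $P$.
\end{theorem}

\noindent{\bf Proof.}
We describe goals, tables, ancestors and flags in turn.

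{\em Goals.} Cut a goal into {\em segments} after each $memo\_look$.
A segment begins as a clause body with its $memo\_look$, or as the top goal with its
$return$. It grows only when its first subgoal is non-tabled and is replaced by a
clause body. Non-tabled predicates lie on no cycle, so these replacements nest at most
as deeply as there are predicates. Hence a segment has at most $\ell$ subgoals, where
$\ell$ depends only on $P$.

Let $k'$ be the maximum of $\ell v$ and the number of variables in any clause, and put
$k=2k'=O(v)$. A goal is a linked list of segments, and a segment is a list of subgoals
whose terms are closures over $Z_1,\ldots,Z_{k'}$. Clauses and tabled tuples are stored
over $Z_{k'+1},\ldots,Z_k$, so they are always renamed apart from the segments.

A segment that waits behind a $memo\_look$ receives no substitution other than
$\vec X/\vec I$, with $\vec I$ renamed apart. We may therefore name the variables of each
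segment independently, provided we store the list $\vec X$ with the waiting segment.
A resolution step uses at most one call of $\mathit{unify}$, together with $O(v)$ calls of $make$ or $top$
to assemble or dismantle a tuple, and $O(\ell)$ calls of $apply$.
We then read the variables of the new segment from the counts, and rename them into
$Z_1,\ldots,Z_{k'}$ by $O(\ell)$ more calls of $apply$. The other segments are shared
with the parent goal. Closures never change, so backtracking has no bindings to undo.

{\em Tables.} A balanced search tree maps the key of a subgoal to its table.
The same call of $key$ supplies $\vec X$. Each table holds a list of closures for its
tuples, and a search tree of their keys with which to recognize repeated answers.

{\em Ancestors.} Number the tables. Represent an ancestor list by a persistent
search tree that maps a table number to the closest ancestor node with that table.
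By \cite[Definition 3.7]{SYYZ}, an ancestor list is empty, is inherited, or extends an
existing list by one node. So it is built by at most one insertion, which
overwrites any earlier value for that table. An ancestor check is one call of $key$ and
two searches.

{\em Flags.} Let $N_1,\ldots,N_b$ be the chain of ancestors along a loop, from top to
bottom. The procedure $nodetype\_update$ does the following.
\begin{enumerate}
\item At $N_2,\ldots,N_b$ it sets $LOOP=1$ and $ITER=0$.
\item If $LOOP=0$ at $N_1$, it sets $LOOP=ITER=1$ there.
\item It records a clause number at $N_b$.
\item At $N_1,\ldots,N_{b-1}$ it sets $SUSP=1$.
\end{enumerate}
The three flags are initially $0$, and the only other change made to them is to reset
$SUSP$ at a single node. A loop may be long, so we do not visit its nodes. Let
$\alpha(N)$ and $\beta(N)$ count how often $N$ has been affected by points 1 and 4,
respectively, and mark $N$ when point 2 sets its flags. Then
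\begin{itemize}
\item $LOOP=1$ if and only if $N$ is marked or $\alpha(N)>0$;
\item $ITER=1$ if and only if $N$ is marked and $\alpha(N)=0$;
\item $SUSP=1$ if and only if $\beta(N)$ has grown since $N$ was created or last reset.
\end{itemize}
Link each tabled node to its closest ancestor, or to a dummy root, and keep each
counter as the cost of this edge. The dynamic trees of Sleator and Tarjan \cite{ST83}
support linking, reading an edge cost, and adding a number to all costs on a path to the
root, each in $O(\log n)$ operations. Points 1 and 4 each amount to adding $1$ along one such
path and $-1$ along another.

{\em Total.} Each backtracking move removes a node from the current branch, so there
are at most $n$ of them. A node tries each clause at most once until its clauses are restarted.
Every restart clears a global flag, and is allowed only if a new answer has set that flag
since the previous restart. So there are at most $n$ restarts. Reading $P$ and $G_0$
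takes $O(|G_0|)$ calls of $make$. In all there are $m=O(nv+|G_0|)$ term operations.
The arguments of $\mathit{unify}$ are encoded subgoals and clause heads, of size at most
some $s'=O(s)$. Every other term is built by $\mathit{unify}$ or is a subterm of an encoded
subgoal or clause. So Theorem~\ref{terms} applies with $s'$ in place of $s$.
Since $|G_0|\leq s$, it gives the stated bounds. Symbols of an answer are read
with $locate$ and $top$. $\Box$

\begin{remark}
{\em
The bounds need not be known in advance. A violation of a guessed bound is visible in
the counts. We then double $n$ or $v$, or square $s$, and repeat the run, giving the $j$-th
run error probability $\delta/2^j$. There are $O(\log(nvs))$ runs.
}
\end{remark}

For $P_1$ in Section 2, the loop is now found in time polynomial in $\nu$. For a tabled
predicate that walks down a list $[a_1,\ldots,a_\nu,X]$, of which no nonempty suffix
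is ground, the time falls from quadratic to $\nu(\log\nu)^{O(1)}$.

The treatment of terms does not use the linearity of the search.

\begin{corollary}
\label{slg}
Fix a positive program with all predicates tabled. Suppose that its SLG-evaluation for an
atomic goal $G_0$ ends after $n$ resolution steps, and that each atom in it has size at most
$s$ and at most $v$ distinct variables. Then, with probability at least $1-\delta$, the
evaluation can be carried out in time $(n+|G_0|)(v\log(ns/\delta))^{O(1)}$.
\end{corollary}

\noindent{\bf Proof.}
Each clause produced by the evaluation \cite{CW96} has boundedly many atoms, so
we store it as one segment. Resolution with a program clause or an answer is done
by $\mathit{unify}$ and $apply$, and tables are accessed by keys. When a new answer or a new
waiting clause arrives at a table, we put the resulting resolution steps in a queue.
The tables are complete when the queue is empty. Apply Theorem~\ref{terms} as before. $\Box$

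\subsection{Dealing with Many Variables}

When $v$ is comparable to $s$, Theorem~\ref{main} gives no gain over traversing terms.
We show that no representation is likely to do much better. The {\em randomized strong
exponential time hypothesis} (see \cite{IP01}) says that for every $\epsilon>0$ there is a
$\kappa$ such that no bounded-error algorithm decides $\kappa$-SAT on $\nu$ variables in time
$O(2^{(1-\epsilon)\nu})$. Our reduction doubles the number of variables by using a tabled
answer twice, much as $let$ does in the lower bound for ML typing of Kanellakis and
Mitchell \cite{KM89}.

\begin{theorem}[Lower Bound]
\label{lower}
Assume the randomized strong exponential time hypothesis. There is a fixed cut-free program $P_2$
with the following property. Let the input be an atomic goal $G_0$ with bounds $n$ and $v\leq s$, as in
Theorem~\ref{main}, that are valid up to the first success leaf. For no $\epsilon>0$
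can a bounded-error algorithm compute the first answer of TP-resolution in time
$(n+|G_0|)^{O(1)}s^{1-\epsilon}$. In particular, none can do so in time
$(n+|G_0|+\log s)^{O(1)}v^{1-\epsilon}$.
\end{theorem}

\noindent{\bf Proof.}
Take the following program. Its tabled predicates are $tree$, $keep$ and $rel$.
\begin{tabbing}
\hspace{.2in} $P_2$: \=
$go(L,F,R)\leftarrow tree(L,a,T),keep(F,T,U),tree(L,b,W),test(U,W,R).$\\
\> $tree([\,],K,K).$\\
\> $tree([J|L],K,f(T,T))\leftarrow tree(L,K,T).$\\
\> $keep([\,],T,T).$\\
\> $keep([C|F],T,W)\leftarrow rel(C,T',U),eq(T',T),keep(F,U,W).$\\
\> $rel([\,],T,U).$\\
\> $rel([none|C],f(T_0,T_1),f(U_0,U_1))\leftarrow rel(C,T_0,U_0),rel(C,T_1,U_1).$\\
\> $rel([pos|C],f(T_0,T),f(U_0,T))\leftarrow rel(C,T_0,U_0).$\\
\> $rel([neg|C],f(T,T_1),f(T,U_1))\leftarrow rel(C,T_1,U_1).$\\
\> $eq(T,T).$\\
\> $test(U,U,unsat).$\\
\> $test(U,W,sat).$
\end{tabbing}
Let $\phi$ be a CNF formula with $\nu\geq1$ variables and $\mu\geq1$ clauses, none of them a tautology.
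Write each clause as a list of $\nu$ marks $pos$, $neg$ or $none$, according to how each
variable occurs in it. Let $G_0=\leftarrow go(L,F,R)$, where $F$ is the list of these
lists and $L$ is a list of $\nu$ constants. Identify truth assignments with the positions
of length $\nu$ in a tree built from $f$.

The first call of $tree$ produces the complete tree of height $\nu$ with $a$ at every leaf.
Each call of $rel$ has distinct unbound variables as its last two arguments. By
induction on the list, the answer to $rel(C,T',U)$ consists of two trees of the same
shape, each with pairwise distinct variables at its leaves. A leaf is either a partial
assignment that satisfies $C$, where the two trees have the same variable, or a full
assignment that falsifies $C$, where they have different variables. They share no other
variables.

We claim that in each call $keep(F',T,W)$ the tree $T$ has height at most $\nu$ and no repeated
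variable, and that its constants are $a$'s placed exactly at the assignments satisfying the
clauses already processed. This holds for the first call. If it holds for $T$, then $T$ and
$T'$ have no common variable and no clash. So $eq(T',T)$ succeeds, and the common instance
is their overlay, which again has no repeated variable. The tree $U$ receives the subtrees
of the overlay at the leaves that satisfy $C$, and keeps fresh variables at the other leaves.
This proves the claim. The final tree unifies with the complete tree of $b$'s exactly when it
contains no $a$. Hence the first answer is $R=unsat$ if and only if $\phi$ is unsatisfiable.

No subgoal fails before this answer. There is no loop, since each recursive call has a
shorter first argument. In the clause for $none$, the second call is a variant of the first
and takes its answer from the table in one step. So each clause of $\phi$ costs $O(\nu)$ nodes,
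and we may take $n=O(\nu\mu)$.

To bound sizes, give $a$ and $b$ the type $0$, and let $f$ map two trees of type $i$ to
one of type $i+1$. The trees in $tree$ and $rel$ have as their type the length of the list
argument, and those in $keep$, $eq$ and $test$ have type $\nu$. Unification preserves these
types, so every tree has fewer than $2^{\nu+1}$ nodes. The tuple in a $memo\_look$ is no
larger than the corresponding instance of its call. We may thus take
$v=s=O(2^\nu+\nu\mu)$.

An algorithm with the first running time would therefore decide $\phi$ in time
$2^{(1-\epsilon)\nu}(\nu\mu)^{O(1)}$, contrary to the hypothesis. The second statement follows
because $v\leq s$ and every power of $\log s$ is $O(s^{\epsilon/2})$. $\Box$

\section{Conclusions and Further Work}

Existing tabling systems pay for a non-ground term in proportion to its size each time
it is called, stored or reused. For a fixed program, and with a small probability of
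error, the representation given here has the following properties.
\begin{enumerate}
\item
Ancestor checking, table access and unification take time polynomial in the number of
variables of a subgoal and polylogarithmic in its size and in the length of the computation.
\item
It reproduces TP-resolution step by step, including cuts, and it also applies to
SLG-resolution on positive programs.
\item
Its polynomial dependence on the number of variables is necessary under the
randomized strong exponential time hypothesis.
\end{enumerate}

Several questions remain.
\begin{enumerate}
\item
The result is asymptotic. Our exponents are large, the exponent of $v$ does not match the lower
bound, and we have not implemented the method. Blocks are kept in a heap, and we have bounded
their space only by the running time.
\item
We do not know a deterministic method with the same bound.
\item
If $g(X)$ is replaced by $g(X,X)$ in $P_1$, term size becomes doubly exponential, and
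the factor $\log s$ is itself exponential. Its removal is tied to testing equality of
non-linear straight-line tree grammars, for which the best published general bound we know is
polynomial space \cite{BLM08}.
\end{enumerate}

\end{document}
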